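# The Price of Model Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model heterogeneous Federated Learning (FL) promises that a client can keep an arbitrary model secret, leave the other clients' data private, and still generalize as if all data were pooled. We determine how much of this promise can be kept when the server sees the messages. Suppose that each client has $n$ records, $N$ in total, and that one client learns a $k$-dimensional head on a secret feature extractor. If the messages reveal $b$ nats about the extractor and let the server reconstruct $r$ of the other clients' records, then the excess risk is at least of order

$$\sqrt{k/n_{\rm eff}},\qquad n_{\rm eff}=\min\Big\{N,\ n+r+\sqrt{nbr/k}\Big\}.$$

The bound holds for any number of rounds, near every sufficiently diffuse data distribution, and for networks of polynomial size. An explicit protocol matches it up to an absolute constant. In particular, under perfect model privacy the federation is worth only as many samples as it discloses verbatim.

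## 1 Introduction

A client in FL may want to hide its model as well as its data. Anonymous (2022) call this *model privacy*, and ask for it together with an unrestricted model space and no public dataset. Their algorithm Fed-CMA exchanges only class conditional means and classification heads. Related methods include FedProto (Tan et al., 2022) and FedGen (Zhu et al., 2021). The aim is to improve the local rate $1/\sqrt n$ to the pooled rate $1/\sqrt N$. Anonymous (2022) leave open how much model heterogeneity is compatible with such an improvement, and what part the latent space plays.

As an example, suppose that a manufacturer has a proprietary encoder and wants to fit a classifier on top of it using its partners' records. It could send the encoder to the partners, or they could send it their records. Methods that communicate through a latent space appear to offer a third option, in which neither is disclosed. We show that for unrestricted models this option does not exist in the information-theoretic sense.

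Our contributions are as follows. (i) We prove a generalization lower bound for every interactive protocol, in terms of the model leakage $b$ and the success $r$ of an explicit reconstruction attack. (ii) We match it for all $b$ and $r$, with no logarithmic loss. (iii) We find the threshold for tolerable heterogeneity under differential privacy. If the secret model is an arbitrary function of a common latent code with $p$ values, collaboration helps by more than a constant factor only when $p\ll N$. In that range, noisy class conditional moments suffice. Table 1 lists the closest results.

| Work | Cost on the model or query side | Cost on the data side | Result |
|---|---|---|---|
| Anonymous (2022) | not quantified | not quantified | risk upper bound |
| Jain et al. (2002) | information | information | trade-off for indexing |
| McGregor et al. (2010) | DP | DP | inner product error |
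| Gopalan et al. (2025) | message length | message length | trade-off for estimation |
| Auddy et al. (2026) | public model | DP | minimax lower bound |
| **This paper** | information | records recovered | minimax risk |

Table 1: Related results. DP: differential privacy.

## 2 Model Private Federated Learning Formulation

Consider binary classification on a finite set $\mathcal X$. There are $M\ge2$ clients, and client $i$ holds a dataset $S_i$ of $n$ records $z=(x,y)\in\mathcal X\times\{\pm1\}$. All $N=Mn$ records are i.i.d., so data heterogeneity plays no part. Client 1 is the *target* and the others are its *peers*. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Models.** Fix any reference distribution $\mathcal D$ and any backbone $\Phi:\mathcal X\to\mathbb R^p$ with $\|\Phi(x)\|=1$. Fix a partition of $\mathcal X$ into $k\le n$ cells $\mathcal X_a$ with masses $0<q_a\le 2/k$. The target's secret is $\mathbf u=(u_1,\dots,u_k)$, with $u_a\in\mathbb R^p$, and its frozen feature extractor is
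$$g(\mathbf u,x)=\big(1[x\in\mathcal X_a]\,\langle u_a,\Phi(x)\rangle\big)_{a\le k}.$$
Write $h(w,x)=\operatorname{sign}\langle w,\Phi(x)\rangle$, with $\operatorname{sign}0=1$. A linear head $\mathbf v\in\{\pm1\}^k$ predicts $v_ah(u_a,x)$ on $\mathcal X_a$. For each $\mathbf u$ this is a class of VC dimension $k$. A protocol for an unrestricted model space must handle all of these classes.

**Protocols.** The clients and the server exchange finite bit strings for any finite number of rounds, using private randomness. The transcript $T$ contains every message. The parties may know $\mathcal D$, $\Phi$ and the cells, and the peers may use any models of their own. At the end the target outputs a head $\widehat{\mathbf v}$.

Let $\mathcal N$ be the set of distributions $\mathcal D'$ that have the same cell masses as $\mathcal D$ and satisfy $|d\mathcal D'/d\mathcal D-1|\le\frac12\sqrt{k/n}$. With $\epsilon_{\mathcal D',\mathbf u}$ denoting classification error, the excess risk of a protocol is
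$$\mathcal E=\sup_{\mathbf u}\ \sup_{\mathcal D'\in\mathcal N}\ \mathbb E\Big[\epsilon_{\mathcal D',\mathbf u}(\widehat{\mathbf v})-\min_{\mathbf v}\epsilon_{\mathcal D',\mathbf u}(\mathbf v)\Big].$$

**Privacy.** Let $\kappa(x,x')=|\langle\Phi(x),\Phi(x')\rangle|$ if $x,x'$ lie in the same cell, and $\kappa(x,x')=0$ otherwise. Define
$$K(S,S')=\sum_{x\in S}\sum_{x'\in S'}\kappa(x,x'),\qquad \gamma=\max_a\ \mathbb E_{x,x'\sim\mathcal D}\big[\kappa(x,x')\mid x,x'\in\mathcal X_a\big].$$
Thus $\gamma$ measures the similarity of independent inputs. When distinct inputs have orthogonal features, $K$ counts exact matches. In the *resampling attack*, the server draws a guess $S_i'$ of each peer's dataset from its conditional law given $T$.

**Definition 1.** A protocol is *$(b,r)$-private* if the following holds for every $\mathcal D'\in\mathcal N$ and every prior on $\mathbf u$. When the records are drawn from $\mathcal D'$ independently of $\mathbf u$,
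$$I(\mathbf u;T)\le b\qquad\text{and}\qquad\sum_{i\ge2}\mathbb E\,K(S_i,S_i')\le r .$$

The second requirement only has to hold against one attack. Its weakness makes the lower bound stronger.

## 3 Generalization Lower Bound for Model Private FL

For frozen extractors, Theorem 2 of Anonymous (2022) bounds the excess risk of the head by $\mathcal O(1/\sqrt N)+B$, where $B$ measures the misalignment of the clients' latent distributions. It does not say whether $B$ can be made small privately, or whether another algorithm could avoid this term. The next result applies to every algorithm.

**Theorem 1 (Price of Model Privacy).** *Suppose that $k\le\max\{1,cn/\log M\}$ and $N\gamma\le c$. Every $(b,r)$-private protocol satisfies*
$$\mathcal E\ge c\sqrt{k/n_*},\qquad n_*=\min\Big\{N,\ n+r+\sqrt{\tfrac{nb}{k}\,(r+N^2\gamma)}\Big\}.$$

The term $N^2\gamma$ accounts for similarities that arise by chance. In an unrestricted model space it can be made negligible, and $r$ then counts exact reconstructions.

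**Corollary 1 (Verbatim Disclosure).** *Let $\mathcal X=\{0,1\}^d$, let $k$ be as in Theorem 1, and put $\eta=c/(N^4(1+b))$. Let $\mathcal D$ be any distribution under which no input has probability above $\eta/k$. There is a family of extractors, each a ReLU network of size $\operatorname{poly}(d,N,1+b)$, with the following property. If, in every experiment of Definition 1, $I(\mathbf u;T)\le b$ and the resampling attack recovers at most $r$ of the peers' inputs exactly, in expectation, then*
$$\mathcal E\ge c\sqrt{\frac{k}{n+r+\sqrt{nbr/k}}}.$$

For $b=0$ the bound is $c\sqrt{k/(n+r)}$. Publishing $r$ records and minimizing the empirical risk attains this rate for every class of VC dimension $k$. So no exchange of prototypes, heads, logits or generators improves on publishing a subsample.

For general $b$ and large $M$, the pooled rate requires $r\gtrsim N$ or $br\gtrsim kMN$. Either a constant fraction of the data is exposed, or the product of the two leakages is large.

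**Role of the latent space:** A common latent space helps by restricting the models that a client might have. Call a protocol *1-DP* if changing one peer record changes the probability of each transcript by a factor of at most $e$, for all values of $\mathbf u$ and of the other records.

**Corollary 2 (Tolerable Heterogeneity).** *Let $k=1$, and let $\Phi(x)$ be the indicator vector of a public code $\chi(x)\in[p]$ that is uniform under $\mathcal D$. The secret classifier is then an arbitrary function of the code.*

*(i) If $p\ge CN$, every 1-DP protocol with model leakage at most $b$ has $\mathcal E\ge c\big(n+N\sqrt{nb/p}\big)^{-1/2}$.*

*(ii) Sharing noisy class conditional sums of $\Phi$ is 1-DP, has $b=0$, and gives $\mathcal E\le C\sqrt{1/N+p/(nN)}$.*

Hence, with perfect model privacy and many clients, a gain of more than a constant factor is possible exactly when $p\ll N$.

**Idea of the proof:** We perturb the data distribution in a direction determined by the secret weights, and show that the target cannot detect the perturbation. The difficulty is that the transcript may be tailored to those weights. We therefore couple them with surrogate weights that are independent of the whole execution. For the surrogate, the evidence in the transcript is bounded by the overlap $K(S_i,S_i')$. The cost of the substitution is an inner product between the displacement of the weights, of size $\sqrt b$, and a posterior mean embedding of the data, of size $\sqrt r$.

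**Comparison with existing bounds:** Lower bounds for distributed estimation usually assume a public model and limit communication or impose DP (Braverman et al., 2016; Acharya et al., 2020; Auddy et al., 2026). Theorem 1 imposes neither restriction. Dinur and Nissim (2003) derive reconstruction from accurate answers to many queries, whereas here one secret query suffices. Carlini et al. (2021) prove barriers for learning from encoded instances, a particular type of protocol.

The closest two-sided results concern two parties. Jain et al. (2002) trade the privacy of an index against that of a database. McGregor et al. (2010) bound the accuracy of DP inner products. Gopalan et al. (2025) bound the product of the two message lengths needed to estimate an expectation. To our knowledge, none of these gives a sample complexity in terms of model leakage and recovered records.

The proof uses several standard ideas: the rectangle property of protocols, Assouad's reduction, posterior overlaps (Zdeborová and Krzakala, 2016), and decoupling through mutual information (Xu and Raginsky, 2017). The main new step is Lemma 4.

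## 4 Moment Sharing with Decoys

The term $\sqrt{nbr/k}$ can be attained. Each participating peer hides its records among $m-1$ fake batches, and the target reveals a rounded moment of every batch. With $J$ participating peers, the model leakage is of order $Jkm$ and the attack recovers of order $Jn/m$ records. The product does not depend on $m$.

Below, $\beta_a=\mathbb E_{\mathcal D}[y\,h(u_a,x)\mid\mathcal X_a]$, and $f(j)\propto e^{-|j|}$ is a distribution on the integers.

**Algorithm 1** Decoy moment sharing

For each peer $i=2,\dots,J+1$ and each cell $a$ in which it has $s=s_{ia}\ge1$ records:

1. **At peer $i$:** Post $m$ batches of size $s$. The real batch is at a uniformly random position $j^*$. The others are drawn i.i.d. from $\mathcal D(\cdot\mid\mathcal X_a)$.
2. **At the target:** For each batch $j$, post an unbiased random rounding $Z_j\in\mathbb Z$ of $s^{-1/2}\sum_{(x,y)\in\text{batch }j}\big(y\,h(u_a,x)-\beta_a\big)$.
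3. **At peer $i$:** Post $Y_{ia}$, equal to $Z_{j^*}$ plus independent noise drawn from $f$.

The target outputs $\widehat v_a=\operatorname{sign}\sum_i\big(\sqrt{s_{ia}}\,Y_{ia}+s_{ia}\beta_a\big)$.

**Theorem 2 (Matching Upper Bound).** *Let $b\ge0$, $r>0$ and $\gamma\le cr^2/(N^2(r+bn))$. Either publishing a subsample or running Algorithm 1 gives a $(b,r)$-private protocol whose expected excess risk is at most $C\sqrt{k/n_{\rm eff}}$, for every $\mathbf u$ and every data distribution.*

The hypothesis implies $N^2\gamma\le r$. Under the hypotheses of both theorems, the minimax excess risk is therefore $\Theta(\sqrt{k/n_{\rm eff}})$. Algorithm 1 serves to show that the trade-off is exact. We do not propose it as a strong privacy mechanism, since it narrows each batch to $m$ candidates.

## 5 Conclusion

We determined the trade-off between model leakage, data disclosure and generalization. A secret, unrestricted model benefits from a federation only to the extent that something is disclosed.

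The result has limits. It is a worst case over models, and particular models may do better. The attack knows the data distribution and the prior and need not be efficient, so cryptographic protocols (Goldreich et al., 1987) can resist all efficient attacks. For $b>0$, the matching protocol is specific to the classes of Section 2 and samples from $\mathcal D$.

Two questions remain. (i) Is $\sqrt{nbr/k}$ attainable for every class of VC dimension $k$? (ii) What is the trade-off when $k$ exceeds $n/\log M$?

## References

Acharya, J., Canonne, C., Sun, Z., and Tyagi, H. (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. *arXiv:2010.06562*.

Anonymous (2022). Conditional moment alignment for improved generalization in federated learning. Submitted to *NeurIPS*.

Auddy, A., Peng, X., and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. *arXiv:2605.18656*.

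Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Carlini, N., et al. (2021). Is private learning possible with instance encoding? *IEEE S&P*.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.

Goldreich, O., Micali, S., and Wigderson, A. (1987). How to play any mental game. *STOC*.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. (2025). The communication complexity of distributed estimation. *arXiv:2511.21015*.

Jain, R., Radhakrishnan, J., and Sen, P. (2002). Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. *FOCS*.

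McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA*, 6:587–600.

Tan, Y., et al. (2022). FedProto: Federated prototype learning across heterogeneous clients. *AAAI*.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

Zdeborová, L. and Krzakala, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*, 65:453–552.

Zhu, Z., Hong, J., and Zhou, J. (2021). Data-free knowledge distillation for heterogeneous federated learning. *ICML*.

## A Additional Preliminaries

We use three facts about a standard Gaussian vector $w\in\mathbb R^p$.

**(G1)** (Talagrand, 1996) Any law $\rho$ on $\mathbb R^p$ has a coupling with $N(0,I)$ whose mean squared distance is at most $2\,\mathrm{KL}(\rho\,\|\,N(0,I))$.

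**(G2)** (Boucheron et al., 2013) If $F$ is smooth and $\lambda$-Lipschitz, then $\operatorname{Var}F(w)\le\mathbb E\|\nabla F(w)\|^2$ and $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\lambda^2/2}$.

**(G3)** If $F:\mathbb R\to[-1,1]$ is odd almost everywhere and $e,e'$ are unit vectors, then $|\mathbb E\,F(\langle w,e\rangle)F(\langle w,e'\rangle)|\le|\langle e,e'\rangle|$. This follows from the Hermite expansion of $F$, which has no constant term.

**Lemma 1.** *If the clients' inputs, including their private randomness, are independent, then they are independent given $T$.*

*Proof.* A transcript occurs exactly when each party's messages are consistent with that party's input and the earlier messages. This event is a product set. □

**Lemma 2.** *For real $s,t$, and for $t_1,t_2,\ldots\ge-1$,*
$$(e^s-e^t)^2\le e^{2s}-e^{2t}-2e^{2t}(s-t),\tag{1}$$
$$\Big(1-\prod_i(1+t_i)\Big)_+\le\Big|\sum_it_i\Big|+2\Big(\sum_it_i^2\Big)^{1/2}.\tag{2}$$

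*Proof.* In (1), the right side minus the left side is $2e^{2t}(e^{s-t}-1-(s-t))\ge0$. Inequality (2) is trivial if $\sum t_i^2\ge1/4$. Otherwise $\log(1+t_i)\ge t_i-t_i^2$ for each $i$, so the product is at least $1+\sum t_i-\sum t_i^2$. □

## B Proof of the Lower Bound

### B.1 Preliminaries for one cell

Fix a cell $a$ and a number $\theta$ with $|\theta|\le\frac14\sqrt{k/n}$. Put
$$\nu=4n/k,\qquad\tau=|\theta|\sqrt\nu\le\tfrac12,\qquad\delta=2e^{-\nu/6}1[k>1]+\nu\gamma.$$
Since $N\gamma\le c$, we have $\nu\gamma\le1$. Let $K_a$ be the part of $K$ that comes from cell $a$. For $w\in\mathbb R^p$ define
$$\mu(w)=\mathbb E_{\mathcal D}\big[\tanh(y\langle w,\Phi(x)\rangle)\mid\mathcal X_a\big],$$
$$\psi_{a,w}(z)=1[x\in\mathcal X_a]\big(\tanh(y\langle w,\Phi(x)\rangle)-\mu(w)\big).$$
Then $\psi_{a,w}$ has mean zero, is bounded by 2, and is odd in $w$. Expanding $\|\nabla\mu\|^2$ as an expectation over two independent records gives $\|\nabla\mu\|\le\sqrt\gamma$.

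Let $\mathcal D_0\in\mathcal N$ agree with $\mathcal D$ on cell $a$. In the *null experiment*, $w=u_a$ is standard Gaussian and the records are drawn from $\mathcal D_0$. The other coordinates of $\mathbf u$ are fixed or independent, and count as the target's private randomness. In the *tilted experiment*, the records are instead drawn from $(1+\theta\psi_{a,w})\mathcal D_0$. Expectations in this subsection refer to the null experiment. Write
$$b_a=I(w;T),\qquad r_a=\sum_{i\ge2}\mathbb EK_a(S_i,S_i').$$

The likelihood ratio of a dataset is $L^\circ(w,S)=\prod_{z\in S}(1+\theta\psi_{a,w}(z))$. Call $S$ *regular* if $K_a(S,S)\le2\nu$. A regular dataset has at most $2\nu$ records in the cell. Let $L=L^\circ$ on regular datasets and $L=1$ otherwise, and put $U=\log L$.

**Lemma 3.** *For each $w$, $\mathbb E_S|L-L^\circ|\le\delta$. For each $S$,*
$$\nabla_wU=\sum_{x\in S\cap\mathcal X_a}\lambda_x\Phi(x)+\zeta,\qquad|\lambda_x|\le2|\theta|,\quad\|\zeta\|\le4|\theta|\nu\sqrt\gamma,\tag{3}$$
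$$\mathbb E_wL^2\le C,\qquad\mathbb E_w(L^2-1)^2\le C\tau^2.\tag{4}$$

*Proof.* The quantity $\mathbb E_S|L-L^\circ|$ is at most the sum of the null and tilted probabilities of irregularity. In both experiments the diagonal part of $K_a(S,S)$ is binomial with mean at most $\nu/2$. It exceeds $\nu$ with probability at most $e^{-\nu/6}$, and never does so when $k=1$. The off-diagonal part has mean at most $\nu^2\gamma/4$ in the null experiment and $9\nu^2\gamma/16$ in the tilted one. Markov's inequality gives the first claim.

The remaining claims are trivial for irregular $S$. For regular $S$, differentiation gives (3), because $1+\theta\psi_{a,w}\ge1/2$. Hence
$$\|\nabla U\|\le2|\theta|\sqrt{2\nu}+4|\theta|\nu\sqrt\gamma\le C\tau.$$
By oddness, $\mathbb E_w\log(1+\theta\psi_{a,w})=\frac12\mathbb E_w\log(1-\theta^2\psi_{a,w}^2)\in[-4\theta^2,0]$. Thus $|\mathbb E_wU|\le8\tau^2$. By (G2) and Jensen's inequality, $\mathbb E_wL^t=1+O(\tau^2)$ for $t=2,4$, which proves (4). □

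For a peer $i$ and a fixed vector $w'$, let $\ell_i(w')=\mathbb E[L(w',S_i)\mid T]$. Put $\xi_i=\ell_i(w)-1$. The next lemma bounds the total evidence that the peers supply.

**Lemma 4.** *We have*
$$W:=\sum_{i\ge2}\mathbb E\xi_i^2\le C\theta^2\Big(r_a+\sqrt{\nu\,b_a\,(r_a+M^2\nu^2\gamma)}\Big)+CM\delta.$$

*Proof.* For each value of $T$, apply (G1) to the conditional law of $w$. Draw $\tilde w$ from this coupling given $(T,w)$, using fresh randomness. Then $\mathbb E\|w-\tilde w\|^2\le2b_a$.

Write $S=(S_i)_{i\ge2}$ and $S'=(S'_i)_{i\ge2}$. By Lemma 1, the three objects $(w,\tilde w)$, $S$ and $S'$ are independent given $T$. Also $\tilde w$ is standard Gaussian given $T$. Therefore $\tilde w$ is independent of $(T,S,S')$.

Let $\bar\ell_i$ be the Gaussian average of the function $\ell_i$, and split
$$\xi_i=(\bar\ell_i-1)+\big(\ell_i(\tilde w)-\bar\ell_i\big)+\big(\ell_i(w)-\ell_i(\tilde w)\big).$$

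*First term.* Let $w_1,w_2$ be independent standard Gaussian vectors, and put $\rho=\mathbb E_{\mathcal D}[\psi_{a,w_1}\psi_{a,w_2}\mid\mathcal X_a]$. This variable lies in $[-1,1]$ and has a symmetric law. By Jensen's inequality,
$$\mathbb E(\bar\ell_i-1)^2\le\mathbb E_{S_i}(\mathbb E_wL^\circ-1)^2=\mathbb E(1+q_a\theta^2\rho)^n-1\le\mathbb E\cosh(\tau^2\rho)-1\le\mathbb E\rho^2.$$
Now $\mathbb E\rho^2$ is the squared $L^2$ norm, on the cell, of the kernel $\mathbb E_w\psi_{a,w}(z)\psi_{a,w}(z')$. This kernel is obtained by centering $\mathbb E_w\tanh(y\langle w,\Phi(x)\rangle)\tanh(y'\langle w,\Phi(x')\rangle)$ in both arguments. Centering is an orthogonal projection, so (G3) gives $\mathbb E\rho^2\le\gamma$. These terms contribute at most $M\gamma\le M\delta$ in total.

*Second term.* Apply (G2) given $T$, and use $\nabla\ell_i=\mathbb E[L\nabla U\mid T]$. The squared norm of a conditional mean is the conditional mean of the inner product of two conditionally independent copies. So (3) gives
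$$\mathbb E\big(\ell_i(\tilde w)-\bar\ell_i\big)^2\le C\theta^2\,\mathbb E\big[L(\tilde w,S_i)L(\tilde w,S_i')K_a(S_i,S_i')\big]+C\theta^2\nu^2\gamma\,\mathbb EL(\tilde w,S_i)^2.$$
Integrate over $\tilde w$ first, using (4) and Cauchy–Schwarz. The sum over $i$ is at most $C\theta^2r_a+CM\delta$.

*Third term.* Write $L_i,U_i$ for the values at $(w,S_i)$, and $\tilde L_i,\tilde U_i$ for those at $(\tilde w,S_i)$. These two pairs have the same law, so $\mathbb EL_i^2=\mathbb E\tilde L_i^2$ and $\mathbb EU_i=\mathbb E\tilde U_i$. Jensen's inequality and (1) give
$$\mathbb E\big(\ell_i(w)-\ell_i(\tilde w)\big)^2\le\mathbb E(L_i-\tilde L_i)^2\le2\,\mathbb E\big[(\tilde L_i^2-1)(\tilde U_i-U_i)\big].\tag{5}$$
Put $D=w-\tilde w$ and $A(S_i)=|L(\tilde w,S_i)^2-1|$. Integrating (3) along the segment from $\tilde w$ to $w$,
$$|U_i-\tilde U_i|\le2|\theta|\sum_{x\in S_i\cap\mathcal X_a}|\langle D,\Phi(x)\rangle|+4|\theta|\nu\sqrt\gamma\,\|D\|.$$
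By (4), the last summand contributes at most $C|\theta|\tau M\nu\sqrt{\gamma b_a}$ to the sum of (5) over $i$. The first summand contributes at most $4|\theta|\,\mathbb E\langle D,V\rangle$, where
$$V=\mathbb E\Big[\sum_{i\ge2}A(S_i)\sum_{x\in S_i\cap\mathcal X_a}\operatorname{sign}\big(\langle D,\Phi(x)\rangle\big)\,\Phi(x)\ \Big|\ T,w,\tilde w\Big].$$
Expand $\|V\|^2$ using the copy $S'$, bound the signs by one, and integrate over $\tilde w$ using (4):
$$\mathbb E\|V\|^2\le\sum_{i,l\ge2}\mathbb E\big[A(S_i)A(S_l')K_a(S_i,S_l')\big]\le C\tau^2\sum_{i,l\ge2}\mathbb EK_a(S_i,S_l').$$
For $i\ne l$, Lemma 1 shows that $(S_i,S_l')$ has the law of $(S_i,S_l)$. Each such term is therefore at most $\nu^2\gamma$, and $\mathbb E\|V\|^2\le C\tau^2(r_a+M^2\nu^2\gamma)$.

By Cauchy–Schwarz, the third terms contribute at most $C|\theta|\tau\sqrt{b_a(r_a+M^2\nu^2\gamma)}$ in total. Since $|\theta|\tau=\theta^2\sqrt\nu$, the lemma follows. □

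The target's *view* consists of $w$, $S_1$, its private randomness and $T$.

**Lemma 5.** *The total variation distance between the null and tilted laws of the view is at most $\tau+3\sqrt W+4M\delta$.*

*Proof.* Define $\xi_i^\circ$ as $\xi_i$ was defined, with $L^\circ$ in place of $L$. By Lemma 1, the likelihood ratio of the view is $L^\circ(w,S_1)\prod_{i\ge2}(1+\xi_i^\circ)$. Since $(1-st)_+\le(1-s)_++(1-t)_+$ for $s,t\ge0$, the distance is at most
$$\mathbb E\big(1-L^\circ(w,S_1)\big)_++\mathbb E\Big(1-\prod_{i\ge2}(1+\xi^\circ_i)\Big)_+.$$
The first term is at most $((1+q_a\theta^2)^n-1)^{1/2}\le\tau$. Lemma 3 gives $\mathbb E|\xi_i^\circ-\xi_i|\le\delta$. So by (2), the second term is at most $\mathbb E|\sum_i\xi_i|+2\sqrt W+3M\delta$.

For $i\ne l$, the datasets $S_i,S_l$ are independent given $(T,w)$, and also given $w$ alone. Therefore
$$\mathbb E\xi_i\xi_l=\mathbb E(L_i-1)(L_l-1)=\mathbb E_w\big(\mathbb E_{S_i}L_i-1\big)^2\le\delta^2.$$
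It follows that $\mathbb E|\sum_i\xi_i|\le\sqrt W+M\delta$. □

### B.2 Proof of main result

*Proof of Theorem 1.* Put $\theta=c_1\sqrt{k/n_*}$, with $c_1\le1/4$ to be chosen. Draw independent standard Gaussian vectors $u_1,\dots,u_k$, and an independent uniform $\sigma\in\{-1,0,1\}^k$. Draw the records from
$$\Big(1+\theta\sum_a\sigma_a\psi_{a,u_a}\Big)\mathcal D\in\mathcal N.$$
Allowing $\sigma_a=0$ lets us divide the privacy budgets among the cells.

*Dividing the budgets.* Condition on $\sigma$ and on those $u_a$ for which $\sigma_a\ne0$. This fixes the data distribution. The remaining $u_a$ are independent Gaussians, independent of the data, so Definition 1 applies. Mutual information is superadditive over independent coordinates, and $K=\sum_aK_a$. Hence
$$\sum_{a:\sigma_a=0}b_a\le b,\qquad\sum_{a:\sigma_a=0}r_a\le r.$$
Let $G_a$ consist of all $\sigma_{a'}$ with $a'\ne a$, together with those $u_{a'}$, $a'\ne a$, for which $\sigma_{a'}\ne0$. Given $G_a$, the cases $\sigma_a=0$ and $\sigma_a=\pm1$ are the null and tilted experiments of Section B.1, with parameter $\pm\theta$. The quantities $b_a,r_a$ are functions of $G_a$, which is independent of $\sigma_a$. Thus
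$$\sum_a\mathbb Eb_a\le3b,\qquad\sum_a\mathbb Er_a\le3r.\tag{6}$$

*Indistinguishability.* Let $\Delta_a$ be the larger of the two distances in Lemma 5, given $G_a$, and let $\Delta=k^{-1}\sum_a\mathbb E\Delta_a$. Suppose first that $n_*<N$. Lemma 4, (6) and Cauchy–Schwarz bound the average of the right side of Lemma 4, over $a$ and $G_a$, by
$$\frac{C\theta^2}{k}\Big(r+\sqrt{\tfrac{nb}{k}(r+N^2\gamma)}\Big)+CM\delta\le Cc_1^2+CM\delta.$$
Also $\tau\le2c_1$, so $\Delta\le C(c_1+\sqrt{M\delta}+M\delta)$.

If $n_*=N$, compare the laws of all $N$ records directly. This gives $\Delta\le((1+2\theta^2/k)^N-1)^{1/2}\le Cc_1$.

The hypotheses make $M\delta$ arbitrarily small when $c$ is small. Choosing $c_1$ and then $c$, we obtain $\Delta\le1/32$ and $4\sqrt\gamma\le\theta/16$.

*Excess risk.* Let $\alpha_a=\mathbb E_{\mathcal D}[\,|\tanh\langle u_a,\Phi(x)\rangle|\mid\mathcal X_a]\in[0,1]$, and let $\beta_a$ be as in Section 4. We have
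$$\mathbb E\alpha_a\ge\tanh(0.6)\Pr\big(|N(0,1)|\ge0.6\big)\ge1/4,$$
and (G3) gives $\mathbb E|\beta_a|\le\sqrt\gamma$.

Under the data distribution, the mean of $y\,h(u_a,x)$ on the cell is
$$\beta_a'=\beta_a+\theta\sigma_a\big(\alpha_a-\beta_a\mu(u_a)\big).$$
The cell contributes $q_a(|\beta_a'|-\widehat v_a\beta_a')/2\ge0$ to the excess risk. When $\sigma_a\ne0$, this is at least $q_a(\theta\alpha_a1[\widehat v_a\ne\sigma_a]-2|\beta_a|)$.

Both $\alpha_a$ and $\widehat v_a$ are functions of the view. Comparing each tilted experiment with the null experiment,
$$\sum_{s=\pm1}\mathbb E\big[\alpha_a1[\widehat v_a\ne s]\ \big|\ \sigma_a=s\big]\ge\mathbb E\alpha_a-2\,\mathbb E\Delta_a.$$
Finally, $\sum_aq_a=1$ and $q_a\le2/k$, so
$$\mathcal E\ge\tfrac13\big(\theta(\tfrac14-4\Delta)-4\sqrt\gamma\big)\ge\theta/48.\qquad\square$$

### B.3 Proofs of the corollaries

*Proof of Corollary 1.* Cut $\{0,1\}^d$ into $k$ lexicographic intervals with masses in $[1/(2k),2/k]$. Let
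$$\Phi(x)=p^{-1/2}\big((-1)^{\langle e_j,x\rangle}\big)_{j\le p},\qquad p=\lceil2(d+1)/\eta^2\rceil.$$
For uniformly random $e_j\in\{0,1\}^d$, Hoeffding's inequality and a union bound over $x\oplus x'$ show that some choice has $|\langle\Phi(x),\Phi(x')\rangle|\le\eta$ for all $x\ne x'$. Within a cell, each input has conditional probability at most $2\eta$, so $\gamma\le3\eta$. Parities, interval indicators, and the product of a bit with a bounded number are computed exactly by ReLU networks of size $O(d)$. This gives the size bound.

If $S_i'$ has no repeated input, then $K(S_i,S_i')$ is at most the number of recovered inputs plus $n^2\eta$. The guess $S_i'$ has the same marginal law as $S_i$, so it has a repeat with probability at most $2n^2\eta$. In all cases $K\le n^2$. The protocol is therefore $(b,r')$-private with $r'=r+3N^4\eta$. For small $c$ we have $r'+N^2\gamma\le r+1/(1+b)$, and Theorem 1 applies with $n_*\le3(n+r+\sqrt{nbr/k})$. □

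*Proof of Corollary 2.* (i) Here $\gamma=1/p$. Fix a peer record and one guessed record. If the protocol is run on an independent copy of that peer record, the two codes agree with probability at most $3/(2p)$. By DP, they agree with probability at most $3e/(2p)$ in the real execution. Apply Theorem 1 with $r=5nN/p$.

(ii) Each peer posts its counts of the $2p$ pairs (code, label), each with independent integer noise of probability proportional to $e^{-|j|/2}$. The counts have $\ell_1$ sensitivity 2, so this is 1-DP. The target sends nothing. It obtains an unbiased estimate of $\mathbb E[y\,h(u_1,x)]$ with variance at most $1/N+CMp/N^2$, and outputs its sign. The excess risk is at most the absolute estimation error. □

## C Proof of the Upper Bound

*Proof of Theorem 2.* Under every $\mathcal D'\in\mathcal N$, two independent inputs have mean similarity at most $3\gamma$, also conditionally on their cells.

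**Publishing a subsample.** The peers post $\min\{N-n,\lfloor r/2\rfloor\}$ records and the target posts nothing. The model leakage is zero, and the overlap is at most $r/2+3N^2\gamma\le r$. By the standard VC bound, empirical risk minimization has expected excess risk at most $C\sqrt{k/\min\{N,n+r\}}$.

**Accuracy of Algorithm 1.** Given the data, $\sqrt s\,Y_{ia}+s\beta_a$ is an unbiased estimate of the sum of $y\,h(u_a,x)$ over the real batch, with variance at most $Cs$. Sum over the $J$ peers and divide by $nJ$. This estimates $\mathbb E[y\,h(u_a,x)1_{\mathcal X_a}]$ with variance at most $Cq_a'/(nJ)$, where $q'_a$ is the true cell mass. The excess risk is at most the sum of the absolute errors, whose mean is at most $C\sqrt{k/(nJ)}$.

**Model leakage.** Fix $\mathcal D'\in\mathcal N$ and a prior. Given $s$, a fake batch has $\mathbb E|Z_j|\le2$, and the real batch has $\mathbb E|Z_j|\le2+\sqrt{sk/n}$. Since $\mathbb Es\le2n/k$, each $Z_j$ is an integer with bounded first absolute moment, and so has entropy at most $C$. We set $Z_j=0$ when $s=0$.

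The transcript is determined by these $Jkm$ integers together with the peers' data and randomness, and the latter are independent of $\mathbf u$. Hence $I(\mathbf u;T)\le C_0Jkm$ for an absolute constant $C_0$.

**Overlap.** Fix a peer and a cell, and condition on $s$. Let $\Lambda_j$ be the likelihood ratio of batch $j$ under $\mathcal D'(\cdot\mid\mathcal X_a)$ against $\mathcal D(\cdot\mid\mathcal X_a)$. Given the batch sizes, different cells and peers are independent. Given the posted batches, the target's messages are independent of the real positions. So the posterior probability of position $j$ is proportional to $\omega_j(Y)=\Lambda_jf(Y-Z_j)$, where $Y=Y_{ia}$.

Let $\mathbb E_0$ denote expectation when all $m$ batches are fake. The attack picks the real position with probability
$$\frac1m\,\mathbb E_0\sum_{Y\in\mathbb Z}\frac{\sum_j\omega_j(Y)^2}{\sum_j\omega_j(Y)}\le\frac1{m^3}\,\mathbb E_0\Big[\sum_j\Lambda_j^2e^{2|Z_j|}\sum_l\Lambda_l^{-1}e^{|Z_l|}\Big].$$
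Here we used $e^{-|Z|}\le f(Y-Z)/f(Y)\le e^{|Z|}$ and the inequality between the arithmetic and harmonic means.

For $|t|\le8$, Hoeffding's lemma gives $\mathbb E_0e^{t|Z_j|}\le C$. A second order expansion of the density ratio gives $\mathbb E_0\Lambda_j^t\le e^{Csk/n}$. By Hölder's inequality, the probability above is at most $Ce^{Csk/n}/m$. Since $s$ is binomial with mean at most $2n/k$, we have $\mathbb E[se^{Csk/n}]\le Cn/k$.

Pairs in which a real record is matched with itself therefore contribute at most $C_0Jn/m$ to the overlap, after enlarging $C_0$ so that $C_0\ge1$. All remaining pairs are pairs of distinct posted records or belong to silent peers. They contribute at most $3m^2N^2\gamma$.

**Choice of parameters.** Put $b'=b/(C_0k)$, $r'=r/(2C_0)$ and $t=\sqrt{b'r'/n}$. If $t<\max\{2,r'/n\}$, then $\sqrt{nbr/k}\le C(n+r)$, and publishing a subsample suffices. Otherwise take
$$m=\lceil tn/r'\rceil\le2tn/r',\qquad J=\min\{M-1,\lfloor t/2\rfloor\}.$$
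Then $Jm\le b'$ and $Jn/m\le r'$. Also $m^2\le8bn/r$, so the hypothesis on $\gamma$ gives $3m^2N^2\gamma\le r/2$. The protocol is thus $(b,r)$-private. Finally, $nJ\ge c\min\{N,nt\}\ge c\,n_{\rm eff}$, which gives the claimed risk. □
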